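# A Short Proof of Local Stability for Geometric Control of a Quadrotor UAV with a Flexible Cable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodarzi, Lee and Lee proposed a geometric controller with integral terms for a quadrotor that carries a payload on a chain of rigid links under constant disturbances. We give a short proof of their local stability theorem, assuming that the commanded attitude is defined at the equilibrium. The attitude error obeys an autonomous equation, so the closed-loop Jacobian is block triangular. One block is settled by a cubic polynomial and the other by a quadratic identity. This gives local exponential stability under two explicit gain inequalities, for every linear feedback that stabilizes the linearized cable model. Such feedback is shown to exist for any number of links. A separate energy argument treats integrators that start from zero: for any disturbance bound, suitable gains make small initial tracking errors converge, as long as the commanded attitude stays defined.

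## 1. Introduction

Quadrotor unmanned aerial vehicles (UAVs) are often used to carry loads on cables. A deformable cable can be modeled by a chain of rigid links. Such a chain was studied on a horizontally moving cart in [1], where stabilization is obtained from a controllability hypothesis. It was attached to a quadrotor in [2], where exponential stability is derived by singular perturbation, for a fast attitude loop and without disturbances.

Goodarzi, Lee and Lee [3] added constant disturbances and two integral terms, building on [4]. Their main theorem [3, Proposition 3] states that the controller parameters can be chosen such that

1. the zero equilibrium of the tracking errors is Lyapunov stable;
2. the tracking errors converge to zero;
3. both integral terms are uniformly bounded.

The result is local, since the argument is confined to small position, link and attitude errors. The theorem reappears in [5], and the approach is extended to several vehicles in [6].

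However, the proof is long. It constructs Lyapunov functions for the attitude and for the translation, bounds the coupling between them through norms of the gain matrices, and needs a further appendix for the higher order terms. The existence of a stabilizing linear feedback is left as a hypothesis.

Compared with [3], the proof below needs no composite Lyapunov function, no estimate of the coupling and no computation of higher order terms. The control moment makes the attitude error independent of every other variable, so the coupling occupies an off-diagonal block of the Jacobian and cannot affect the eigenvalues. In short, the local theorem reduces to three small linear problems, which are solved in Appendices A.1 and A.2. Appendix A.3 deals with a point that [3] does not discuss, namely that the integrators start from zero and not from their equilibrium values.

The tools are classical. Cascade arguments for geometric flight control appear in [7], and for general systems on manifolds in [8]. Pereira and Dimarogonas obtained gain conditions for exponential stability of a load on one link [9], and analyzed a tethered bar under PID control by linearizing the closed loop [10]. The quadratic form in Appendix A.2 is the translational Lyapunov function of [3] without its saturation. Appendix A.3 borrows the scaling of the attitude gains from [2], and the addition of a small cross term to the energy from PID control of manipulators [11], [12]. What is offered here is the resulting proof for the controller of [3].

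Section 2 describes the model, and Sections 3 and 4 give the control systems and the results. Section 5 checks the gain conditions on an example. All proofs are in the Appendix.

## 2. Dynamic Model of the Quadrotor and the Cable

The model is that of [3]. The inertial axes are $e_1,e_2,e_3$, with $e_3$ along gravity. The quadrotor has mass $m_0>0$, position $x$, attitude $R\in\mathsf{SO}(3)$ and body angular velocity $\Omega$. Its inertia matrix $J$ is symmetric and positive definite, with largest eigenvalue $\lambda_M$.

A chain of $n\ge1$ links hangs from its mass center. Link $i$ has length $l_i>0$, direction $q_i\in\mathsf S^2$ and a point mass $m_i>0$ at its outer end. Put $\mu_i=\sum_{j=i}^n m_j$ and $M_{00}=\sum_{j=0}^n m_j$.

The inputs are the thrust $u=-fRe_3$ and the moment $M$. A constant force $\Delta_x$ and a constant moment $\Delta_R$ also act on the vehicle, with $\|\Delta_x\|_\infty\le\delta$ for a known $\delta>0$. We write $\hat y$ for the matrix of the cross product with $y$, and $\vee$ for the inverse of this map.

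### 2.1. Lagrangian

The masses are located at $x_0=x$ and $x_i=x+\sum_{j\le i}l_jq_j$. Apart from the rotational energy $\frac12\Omega\cdot J\Omega$, the Lagrangian is $T-U+M_{00}g\,e_3\cdot x$, where

$$
T=\frac12\sum_{i=0}^n m_i\|\dot x_i\|^2,\qquad U=\sum_{i=1}^n g\mu_il_i(1-e_3\cdot q_i).
$$

Let $x_d$ be the fixed desired position. Write $q_i=\exp(\hat\xi_i)e_3$ with $\xi_i\perp e_3$ and $\|\xi_i\|<\pi$. With $C=[e_1,e_2]$, set

$$
\mathbf x=[x-x_d;\,C^T\xi_1;\dots;C^T\xi_n],\qquad z=[\mathbf x;\dot{\mathbf x}],\qquad \mathbf B=[I_3;\,0_{2n\times3}].
$$

Then $T=\frac12\dot{\mathbf x}^T\mathcal M(\mathbf x)\dot{\mathbf x}$ for a smooth positive definite matrix $\mathcal M$, and we put $\mathbf M=\mathcal M(0)$. Since $e_3\cdot q_i=\cos\|\xi_i\|$,

$$
U=\tfrac12\mathbf x^T\mathbf G\mathbf x+O(\|\mathbf x\|^4),\qquad \mathbf G=\operatorname{diag}[0_3,\,g\mu_1l_1I_2,\dots,g\mu_nl_nI_2].
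$$

### 2.2. Euler–Lagrange Equations

The equations of motion are

$$
\frac{d}{dt}(\mathcal M\dot{\mathbf x})+\mathbf G\mathbf x=\mathbf B(u+M_{00}ge_3+\Delta_x)+\rho(z),\tag{1}
$$

$$
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M+\Delta_R.\tag{2}
$$

Here $\rho=\partial T/\partial\mathbf x-\nabla U+\mathbf G\mathbf x$ is a smooth function of $z$ alone, and $\rho=O(\|z\|^2)$. Nothing else about $\rho$ will be needed.

## 3. Control System for the Simplified Dynamic Model

Suppose for the moment that $u$ can be chosen freely and that $\Delta_x=0$. Take $u=-Kz-M_{00}ge_3$ with $K=[K_x,K_{\dot x}]$. The linearization of (1) is $\dot z=\mathbb Az$, and a generalized force enters it through $\mathbb B$, where

$$
\mathbb A=\begin{bmatrix}0&I\\-\mathbf M^{-1}(\mathbf G+\mathbf BK_x)&-\mathbf M^{-1}\mathbf BK_{\dot x}\end{bmatrix},\qquad 
\mathbb B=\begin{bmatrix}0\\ \mathbf M^{-1}\end{bmatrix}.
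$$

Call $K$ *stabilizing* if $\mathbb A$ is Hurwitz.

**Proposition 1.** *For any $k_x,k_v>0$, the gains $K_x=k_x\mathbf B^T$ and $K_{\dot x}=k_v\mathbf B^T$ are stabilizing.*

*Proof.* See Appendix A.1.

These are the gains of [3] with the link gains set to zero. For any stabilizing $K$, we may fix symmetric positive definite matrices $P$ and $Q$ with

$$
\mathbb A^TP+P\mathbb A=-Q.\tag{3}
$$

## 4. Control System for the Full Dynamic Model

### 4.1. Controller

The commanded force and its integral term are

$$
A=-Kz-k_z\mathbf B^T\operatorname{sat}_\sigma(e_{\mathbf x})-M_{00}ge_3,\qquad \dot e_{\mathbf x}=(P\mathbb B)^Tz,\tag{4}
$$

where $\operatorname{sat}_\sigma$ clips each component to $[-\sigma,\sigma]$. For a fixed unit vector $b_{1_d}$, the commanded attitude is

$$
R_c=[\,b_2\times b_3,\;b_2,\;b_3\,],\qquad b_3=-\frac{A}{\|A\|},\qquad b_2=\frac{b_3\times b_{1_d}}{\|b_3\times b_{1_d}\|}.
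$$

With $\hat\Omega_c=R_c^T\dot R_c$ and $E=R_c^TR$, define

$$
e_R=\tfrac12(E-E^T)^\vee,\qquad e_\Omega=\Omega-E^T\Omega_c,\qquad \dot e_I=e_\Omega+c_2e_R.
$$

The inputs are

$$
\begin{aligned}
f&=-A\cdot Re_3,\\
M&=-k_Re_R-k_\Omega e_\Omega-k_Ie_I+\Omega\times J\Omega-J(\hat\Omega E^T\Omega_c-E^T\dot\Omega_c).
\end{aligned}\tag{5}
$$

The constants $k_z,\sigma,k_R,k_\Omega,k_I,c_2$ are positive. This is the controller of [3], with three points to note.

- The integral gains on the link coordinates, which are free parameters in [3], are chosen to be zero.
- The gravity term of $A$ is printed in [3] with a plus sign. The minus sign in (4), also used in [4], is the one that cancels gravity in (1). The printed sign is covered by the remark at the end of Appendix A.2.
- As in [3], $\Omega_c$ and $\dot\Omega_c$ are exact derivatives along the motion. By (1), $\dot A$ involves $R$ and $\ddot A$ involves $\Omega$, but neither involves $M$. So (5) contains no algebraic loop.

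The attitude $R_c$ is defined exactly when $A\times b_{1_d}\ne0$, which [3] assumes throughout. At the equilibrium this condition reads

$$
A_*\times b_{1_d}\neq0,\qquad A_*=-M_{00}ge_3-\Delta_x.\tag{6}
$$

### 4.2. Stability Analysis

Write $E=\exp\hat\theta$ with $\|\theta\|<\pi$, and measure the integral terms from the values that balance the disturbances:

$$
\eta=\mathbf B^Te_{\mathbf x}-\frac{\Delta_x}{k_z},\qquad \zeta=e_I-\frac{\Delta_R}{k_I},\qquad a=[\theta;e_\Omega;\zeta].
$$

The last $2n$ components of $e_{\mathbf x}$ do not enter the feedback, so $(z,\eta,a)$ is a state for the closed loop.

**Proposition 2.** *Assume (6). Let $K$ be stabilizing, let $P,Q>0$ satisfy (3), and let*

$$
k_z\sigma>\delta,\qquad c_2k_I\lambda_M<k_\Omega(k_R+k_I).\tag{7}
$$

*Then, under the inputs (5):*

*(i) the equilibrium $(z,\eta,a)=0$ is Lyapunov stable, and in fact locally exponentially stable.*

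*Moreover, for all initial values of $(z,\eta,a)$ in a neighborhood of zero:*

*(ii) $e_R$, $e_\Omega$, $\mathbf x$ and $\dot{\mathbf x}$ converge to zero exponentially;*

*(iii) $e_I$ and all components of $e_{\mathbf x}$ are bounded on $[0,\infty)$.*

*Proof.* See Appendix A.2.

By Proposition 1 such parameters exist for every cable, which gives the theorem of [3].

Integrators that start from zero lie in the above neighborhood when the disturbances are small. The next result allows disturbances of any prescribed size.

**Proposition 3.** *Let $K$ be as in Proposition 1, and let $\delta,\delta_R>0$. There exist $P,Q>0$ satisfying (3), gains satisfying (7), and $r_0>0$ with the following property. Suppose that $\|\Delta_x\|_\infty\le\delta$, that $\|\Delta_R\|\le\delta_R$, and that (6) holds. Then (ii) and (iii) hold for every solution with*

$$
e_{\mathbf x}(0)=0,\qquad e_I(0)=0,\qquad \|[z;\theta;e_\Omega](0)\|<r_0
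$$

*along which $R_c$ stays defined. This last proviso and (6) hold automatically if $4\delta\le M_{00}g\|e_3\times b_{1_d}\|$.*

*Proof.* See Appendix A.3.

## 5. Numerical Example

The example in [3] has $\lambda_M=0.0105$, $k_R=0.65$, $k_\Omega=0.11$, $k_I=1.5$ and $c_2=0.7$, in SI units. The second inequality of (7) becomes $0.011025<0.2365$.

It also has $M_{00}=1$ and $\|\Delta_x\|_\infty=0.0125$. For a horizontal $b_{1_d}$, the final condition of Proposition 3 becomes $0.05\le9.81$. Both conditions hold with a wide margin.

## 6. Conclusions

When the commanded attitude is defined at the equilibrium, the local stability theorem of [3] follows from the triangular structure of the closed loop. The convergence is exponential. Near the equilibrium, the attitude gains need no relation to the position gains. No global region of attraction is claimed.

## Appendix

We use the Routh–Hurwitz test for cubics and the following standard facts [13].

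- **(F1)** An equilibrium of a smooth autonomous system is locally exponentially stable if its Jacobian is Hurwitz.
- **(F2)** If $\mathbb A$ is Hurwitz, then (3) has a solution $P>0$ for every $Q>0$.
- **(F3)** If a positive definite quadratic form is nonincreasing along a linear time-invariant system, and is constant only along the zero solution, then the system matrix is Hurwitz (LaSalle).
- **(F4)** A square integrable function on $[0,\infty)$ with bounded derivative tends to zero (Barbalat).

### A.1. Proof for Proposition 1

To first order, mass $i$ is displaced by $y_i=x-x_d+\sum_{j\le i}l_j\,\xi_j\times e_3$. The quadratic parts of $T$ and $U$ are

$$
\frac12\sum_{i=0}^nm_i\|\dot y_i\|^2,\qquad \frac12\sum_{i=1}^n\kappa_i\|y_i-y_{i-1}\|^2,\qquad \kappa_i=\frac{g\mu_i}{l_i}>0.
$$

The $y_i$ share one vertical component $y$. It obeys $M_{00}\ddot y+k_v\dot y+k_xy=0$, and so it decays.

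In each horizontal direction we have a chain of masses and springs. With $\kappa_{n+1}=0$, a nonzero mode $(Y_0,\dots,Y_n)e^{st}$ satisfies

$$
\begin{aligned}
(m_0s^2+k_vs+k_x)Y_0&=\kappa_1(Y_1-Y_0),\\
m_is^2Y_i&=\kappa_{i+1}(Y_{i+1}-Y_i)-\kappa_i(Y_i-Y_{i-1}),\qquad 1\le i\le n.
\end{aligned}
$$

If $Y_0=0$, these equations give $Y_1=0,\dots,Y_n=0$ in turn. Hence $Y_0\ne0$. Multiplying equation $i$ by $\overline{Y_i}$ and summing gives

$$
s^2\sum_{i=0}^nm_i|Y_i|^2+s\,k_v|Y_0|^2+\Big(k_x|Y_0|^2+\sum_{i=1}^n\kappa_i|Y_i-Y_{i-1}|^2\Big)=0.
$$

All three coefficients are positive, so $\operatorname{Re}s<0$. ∎

### A.2. Proof for Proposition 2

By (6) and $k_z\sigma>\delta$, near the equilibrium $R_c$ is smooth and the three components of $e_{\mathbf x}$ that enter $A$ are unsaturated.

**a) Attitude error dynamics.** Differentiating $E$ and $e_\Omega$ gives $\dot E=E\hat e_\Omega$ and $\dot e_\Omega=\dot\Omega+\hat\Omega E^T\Omega_c-E^T\dot\Omega_c$. Substituting (2) and (5),

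$$
\dot E=E\hat e_\Omega,\qquad J\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega-k_I\zeta,\qquad \dot\zeta=e_\Omega+c_2e_R.\tag{8}
$$

This system involves $a$ only. To first order, $e_R=\theta$ and $\dot\theta=e_\Omega$. Along a principal axis of $J$ with moment $\lambda$, the linearization therefore has characteristic equation

$$
\lambda s^3+k_\Omega s^2+(k_R+k_I)s+c_2k_I=0.
$$

By (7) and the Routh–Hurwitz test, the Jacobian $L_2$ of (8) is Hurwitz.

**b) Translational error dynamics.** Without saturation, $A=A_*-Kz-k_z\eta$. Let $X=u-A=(A\cdot Re_3)Re_3-A$ and $b=\mathbb B\mathbf B$. Equations (1) and (4) become

$$
\frac d{dt}(\mathcal M\dot{\mathbf x})+\mathbf G\mathbf x=\mathbf B(-Kz-k_z\eta+X)+\rho(z),\qquad \dot\eta=b^TPz.\tag{9}
$$

Since $R=R_cE$, the term $X$ is a smooth function of $(z,\eta,\theta)$. It vanishes when $\theta=0$, because $Re_3$ is then parallel to $A$. The Jacobian $L_1$ of (9) with respect to $(z,\eta)$ is thus the matrix of the system

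$$
\dot z=\mathbb Az-k_zb\eta,\qquad \dot\eta=b^TPz.
$$

Along this linear system, (3) gives

$$
\frac d{dt}\big(z^TPz+k_z\|\eta\|^2\big)=-z^TQz.
$$

If the right side vanishes identically, then $z\equiv0$, and hence $b\eta\equiv0$. As $b$ has full column rank, $\eta\equiv0$. By (F3), $L_1$ is Hurwitz.

**c) The complete system.** The Jacobian of (8)–(9) at the origin is

$$
\begin{bmatrix}L_1&*\\0&L_2\end{bmatrix}.
$$

It is Hurwitz whatever the upper right block is, so (F1) gives (i) and (ii). The term $e_I=\zeta+\Delta_R/k_I$ is bounded. Finally, $\dot e_{\mathbf x}=(P\mathbb B)^Tz$ decays exponentially, so every component of $e_{\mathbf x}$ is bounded. This proves (iii). ∎

*Remark.* The same proof covers two variants found in [3].

- With the printed sign of gravity in $A$, one obtains (9) after replacing $\Delta_x$ by $\Delta_x+2M_{00}ge_3$ in the definition of $\eta$. It then suffices to take $k_z\sigma>\delta+2M_{00}g$.
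- The attitude error equation displayed in [3] has an extra term $(Je_\Omega+d)\times e_\Omega$, which belongs to the moment used in [4]. Here $d$ is linear in $\Omega_c$, and $\Omega_c$ vanishes at the equilibrium. The term is therefore of second order and leaves the Jacobian unchanged.

### A.3. Proof for Proposition 3

We choose $P$ such that the nonlinear system (9) is passive near $z=0$ with output $\dot\eta$. This holds for force errors of any size. Write $v=\dot x=\mathbf B^T\dot{\mathbf x}$ and $\mathbf H=\mathbf G+k_x\mathbf B\mathbf B^T>0$. The system $\dot z=\mathbb Az$ then reads

$$
\mathbf M\ddot{\mathbf x}+k_v\mathbf Bv+\mathbf H\mathbf x=0.
$$

**a) Choice of $P$.** By Proposition 1 and (F2), there is a symmetric $S$ with $z^TS\mathbb Az=-\|z\|^2$ for all $z$. Write its upper right block as $D\mathbf M$. Evaluating this identity at $[\mathbf x;0]$ and at $[0;\dot{\mathbf x}]$ gives

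$$
\mathbf x^TD\mathbf H\mathbf x=\|\mathbf x\|^2,\qquad \dot{\mathbf x}^TD\mathbf M\dot{\mathbf x}=-\|\dot{\mathbf x}\|^2+O(\|\dot{\mathbf x}\|\|v\|).
$$

Along $\dot z=\mathbb Az$, it follows that, for some constant $\beta$,

$$
\frac d{dt}(\mathbf x^TD\mathbf M\dot{\mathbf x})=\dot{\mathbf x}^TD\mathbf M\dot{\mathbf x}-\mathbf x^TD(\mathbf H\mathbf x+k_v\mathbf Bv)\le-\|z\|^2+\beta\|z\|\|v\|.
$$

Define the symmetric matrix $P$ by

$$
\tfrac12z^TPz=\tfrac12\dot{\mathbf x}^T\mathbf M\dot{\mathbf x}+\tfrac12\mathbf x^T\mathbf H\mathbf x+\varepsilon\,\mathbf x^TD\mathbf M\dot{\mathbf x},
$$

and define $Q$ by (3). The derivative of this form along $\dot z=\mathbb Az$ is

$$
-\tfrac12z^TQz\le-k_v\|v\|^2-\varepsilon\|z\|^2+\varepsilon\beta\|z\|\|v\|\le-\Big(\varepsilon-\frac{\varepsilon^2\beta^2}{4k_v}\Big)\|z\|^2.
$$

Fix $\varepsilon>0$ so small that $P$ and $Q$ are positive definite. For this $P$,

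$$
\dot\eta=v+\varepsilon\mathbf B^TD^T\mathbf x.
$$

**b) Energy inequality.** Let

$$
W=T+U+\tfrac12k_x\|x-x_d\|^2+\varepsilon\,\mathbf x^TD\mathcal M(\mathbf x)\dot{\mathbf x}=\tfrac12z^TPz+O(\|z\|^3),
$$

and put $w=X-k_z\eta$. In the absence of saturation, the energy balance and (9) give

$$
\begin{aligned}
\dot W&=v\cdot(w-k_vv)+\varepsilon\dot{\mathbf x}^TD\mathcal M\dot{\mathbf x}+\varepsilon\mathbf x^TD(\mathbf Bw-\mathbf H\mathbf x-k_v\mathbf Bv+\rho)\\
&=-\tfrac12z^TQz+w\cdot\dot\eta+O(\|z\|^3).
\end{aligned}
$$

The remainder is $\varepsilon\dot{\mathbf x}^TD(\mathcal M-\mathbf M)\dot{\mathbf x}+\varepsilon\mathbf x^TD\rho$, which depends on $z$ alone.

Set $V=W+\frac12k_z\|\eta\|^2$. Then $\dot V=-\frac12z^TQz+X\cdot\dot\eta+O(\|z\|^3)$, with $\dot\eta=O(\|z\|)$. By Young's inequality, there are $r,\alpha,\beta_1>0$ such that, for $\|z\|\le r$,

$$
W\ge\alpha\|z\|^2,\qquad \dot V\le-\alpha\|z\|^2+\beta_1\|X\|^2,\qquad \|Kz\|\le\delta/4.\tag{10}
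$$

These constants are independent of the disturbances and of the gains still to be chosen.

**c) Choice of the integral gain.** Choose $k_z>2\delta^2/(\alpha r^2)$ and $\sigma=4\delta/k_z$. Consider the compact set

$$
\mathcal N=\{(z,\eta):\|z\|\le r,\ V\le2\delta^2/k_z\}.
$$

On $\mathcal N$ we have $\|z\|<r$ and $k_z\|\eta\|\le2\delta$. Since $\|\Delta_x\|\le\sqrt3\,\delta$,

$$
k_z\|\mathbf B^Te_{\mathbf x}\|\le(2+\sqrt3)\delta<k_z\sigma,\qquad \|A+M_{00}ge_3\|\le(\tfrac94+\sqrt3)\delta<4\delta.\tag{11}
$$

In particular, no saturation affects $A$ on $\mathcal N$.

The norm $\|X\|$ is the distance from $A=-\|A\|R_ce_3$ to the line spanned by $Re_3$. Therefore

$$
\|X\|\le\|A\|\,\|(R-R_c)e_3\|\le(M_{00}g+4\delta)\|\theta\|.
$$

From $e_{\mathbf x}(0)=0$ we get $\frac12k_z\|\eta(0)\|^2\le3\delta^2/(2k_z)$. While the solution is in $\mathcal N$, integrating (10) gives

$$
V(t)+\alpha\int_0^t\|z\|^2\,d\tau\le\frac{3\delta^2}{2k_z}+W(z(0))+\beta_2\int_0^t\|\theta\|^2\,d\tau,\tag{12}
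$$

where $\beta_2=\beta_1(M_{00}g+4\delta)^2$.

**d) Choice of the attitude gains.** Take any $(k_R,k_\Omega,k_I,c_2)$ satisfying (7), and replace it by $(\nu^2k_R,\nu k_\Omega,\nu^2k_I,\nu c_2)$ with $\nu\ge1$. This preserves (7).

As a function of the time $\nu t$, the vector $a_\nu=[\theta;e_\Omega/\nu;\zeta]$ solves (8) with the original gains. By step a) of Appendix A.2 and (F1), there are constants $\beta_3,\gamma>0$ and a ball about zero, all independent of $\nu$, such that

$$
\|a_\nu(t)\|\le\beta_3\|a_\nu(0)\|e^{-\gamma\nu t}
$$

whenever $a_\nu(0)$ lies in that ball.

Since $e_I(0)=0$, we have $\|\zeta(0)\|\le\delta_R/(\nu^2k_I)$, with $k_I$ the original gain. Take $\nu$ large and $r_0<r$ small. Then $a_\nu(0)$ lies in the ball, and the last two terms of (12) sum to less than $\delta^2/(4k_z)$ for all $t$.

The solution thus starts in $\mathcal N$ and satisfies $V<2\delta^2/k_z$ and $\|z\|<r$ while it remains there. Hence it never leaves $\mathcal N$. It can cease to exist in finite time only if $A\times b_{1_d}$ approaches zero. When $4\delta\le M_{00}g\|e_3\times b_{1_d}\|$, this is excluded by (11), and (6) holds because $\|\Delta_x\|<4\delta$.

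**e) Convergence.** By (12), $z$ is square integrable, and by (9), $\dot z$ is bounded. So $z\to0$ by (F4). We also have $a\to0$, $X\to0$ and $\dot\eta\to0$.

Integrating the first equation of (9) over $[t,t+1]$ now gives $\int_t^{t+1}\eta\,d\tau\to0$. Together with $\dot\eta\to0$, this implies $\eta\to0$. The solution therefore enters the neighborhood of Proposition 2, and (ii) and (iii) follow. ∎

## References

[1] T. Lee, M. Leok, and N. H. McClamroch, "Dynamics and control of a chain pendulum on a cart," *Proc. IEEE Conference on Decision and Control*, pp. 2502–2508, 2012. arXiv:1211.4604.

[2] F. A. Goodarzi, D. Lee, and T. Lee, "Geometric stabilization of a quadrotor UAV with a payload connected by flexible cable," *Proc. American Control Conference*, 2014. arXiv:1309.6717.

[3] F. A. Goodarzi, D. Lee, and T. Lee, "Geometric control of a quadrotor UAV transporting a payload connected via flexible cable," arXiv:1407.8164, 2014.

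[4] F. Goodarzi, D. Lee, and T. Lee, "Geometric nonlinear PID control of a quadrotor UAV on SE(3)," *Proc. European Control Conference*, 2013. arXiv:1304.6765.

[5] F. A. Goodarzi, "Geometric nonlinear controls for multiple cooperative quadrotor UAVs transporting a rigid body," arXiv:1508.03789, 2015.

[6] F. A. Goodarzi and T. Lee, "Stabilization of a rigid body payload with multiple cooperative quadrotors," arXiv:1511.02180, 2015.

[7] B. T. Lopez, "New insights into cascaded geometric flight control: From performance guarantees to practical pitfalls," arXiv:2512.24377.

[8] J. Welde, M. D. Kvalheim, and V. Kumar, "A compositional approach to certifying the almost global asymptotic stability of cascade systems," arXiv:2303.15535, 2023.

[9] P. O. Pereira and D. V. Dimarogonas, "Stability of load lifting by a quadrotor under attitude control delay," *Proc. IEEE International Conference on Robotics and Automation*, 2017.

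[10] P. O. Pereira and D. V. Dimarogonas, "Pose stabilization of a bar tethered to two aerial vehicles," *Automatica*, 2020.

[11] S. Arimoto and F. Miyazaki, "Stability and robustness of PID feedback control for robot manipulators of sensory capability," in *Robotics Research: The First International Symposium*, MIT Press, 1984.

[12] R. Kelly, "Global positioning of robot manipulators via PD control plus a class of nonlinear integral actions," *IEEE Transactions on Automatic Control*, vol. 43, no. 7, pp. 934–938, 1998.

[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002, Chapters 4 and 8.
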